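# Minimax-Optimal Use of Initialization in Robust Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Under heterogeneous data, adversarial workers impose an error floor on federated learning, and the floor becomes infinite once their fraction $f/n$ reaches a breakdown point. Allouah et al. (2025) showed that Adaptive Robust Clipping (ARC) gets below this floor when the initial honest gradients have norm at most $\zeta$. Their bound is exponential in $L\Delta$, the smoothness constant times the initial loss gap, and is never smaller than $\zeta^2$. We prove that the same algorithm, with another learning rate, attains stationarity error $\mathcal O\big(\frac fn L\Delta+(\frac fn)^2\zeta^2\big)$ in $\mathcal O(n/f)$ rounds. This holds for every $1\le f<n/2$ and needs no heterogeneity assumption. Under $(G,B)$-gradient dissimilarity, we obtain a second bound that needs no assumption on the initial gradients. We then prove matching lower bounds for all algorithms. Together, these results determine the minimax error up to absolute constants at and beyond the breakdown point, and wherever else initialization can lower the classical floor by more than a constant factor.

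## 1 Introduction

In federated learning, a server trains a model on data held by $n$ workers, of which $f$ may be adversarial, or *Byzantine*. The usual defense is robust distributed gradient descent (*Robust-DGD*), in which the server combines the reported gradients through a robust aggregation.

Heterogeneous data limits what any defense can achieve. Under $(G,B)$-gradient dissimilarity, every algorithm has a worst-case error of at least some $\varepsilon_o$, which diverges as $f/n$ approaches the breakdown point $1/(2+B^2)$ (Allouah et al., 2023b). This lower bound places no restriction on the initial model.

Allouah et al. (2025) introduced the pre-aggregation step ARC. They proved that Robust-DGD with ARC has error below $\varepsilon_o$ if the initial gradients are bounded and $f/n$ is close enough to the breakdown point. The required closeness is exponentially small in the initial loss gap. Moreover, the guaranteed error exceeds that of the initial model (Section 2). This leaves a basic question open: *how much robustness can a good initialization provide?*

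**Main results & contributions.** Let $p:=f/(n-f)$. Let $L$ be the smoothness constant of the honest losses, $\Delta$ the initial loss gap, and $\zeta$ the bound on the initial honest gradients.

*(1) A sharper property of ARC.* Composed with standard aggregations, or even with the plain average, ARC has error at most $3p$ times the largest honest norm. The bound is stable when a few honest vectors are much longer than the others (Theorem 3.2).

*(2) Improved learning guarantee.* With a learning rate that does not depend on $\Delta,\zeta,G$ or $B$, Robust-DGD with ARC has error at most $12pL\Delta+18p^2\zeta^2$ under arbitrary heterogeneity. Under $(G,B)$-gradient dissimilarity, the same run satisfies a bound free of $\zeta$ (Theorem 4.1). Both bounds extend to stochastic gradients (Theorem 4.2).

*(3) Optimality.* Define

$$
\Phi:=\min\Big\{\zeta^2,\ \ L\Delta,\ \ pL\Delta+\min\big\{p^2\zeta^2,\ pG^2+p^{3/2}BL\Delta\big\}\Big\}. \tag{1}
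$$

For all parameter values, the minimax error $\varepsilon^\star$ satisfies

$$
\tfrac1{16}\min\{\varepsilon_o,\Phi\}\ \le\ \varepsilon^\star\ \le\ 300\,\Phi
$$

(Theorem 5.1). As a consequence, the exponential factor in the theorem of Allouah et al. (2025) can be replaced by one that is at most linear in $L\Delta/G^2$, and we identify the best possible factor up to constants (Corollary 5.2).

Section 6 compares these results with earlier work.

## 2 Problem Statement and Relevant Background

Let $1\le f<n/2$. An unknown set $\mathcal H\subset[n]$ of $n-f$ workers is honest, and the others may send arbitrary messages. Each honest worker $i$ has a loss $\mathcal L_i:\mathbb R^d\to\mathbb R$ whose gradient is $L$-Lipschitz, with $L>0$. The server seeks a stationary point of $\mathcal L_{\mathcal H}:=\frac1{n-f}\sum_{i\in\mathcal H}\mathcal L_i$. The *error* of an output $\hat\theta$ is $\mathbb E\|\nabla\mathcal L_{\mathcal H}(\hat\theta)\|^2$. We write

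$$
p:=\frac f{n-f},\qquad q:=\frac f{n-2f}=\frac p{1-p},\qquad \bar x_S:=\frac1{|S|}\sum_{i\in S}x_i,\qquad s_+:=\max\{s,0\}.
$$

**Definition 2.1.** Let $\Delta,\zeta>0$ and $G,B\ge0$. A problem with initial model $\theta_1$ is *admissible* if

$$
\mathcal L_{\mathcal H}(\theta_1)-\inf\mathcal L_{\mathcal H}\le\Delta,\qquad \max_{i\in\mathcal H}\|\nabla\mathcal L_i(\theta_1)\|\le\zeta,
$$

and the honest losses satisfy $(G,B)$-gradient dissimilarity (Karimireddy et al., 2020):

$$
\frac1{n-f}\sum_{i\in\mathcal H}\|\nabla\mathcal L_i(\theta)-\nabla\mathcal L_{\mathcal H}(\theta)\|^2\le G^2+B^2\|\nabla\mathcal L_{\mathcal H}(\theta)\|^2\quad\text{for all }\theta.
$$

We allow $\zeta=\infty$ and $G=\infty$, each of which removes the corresponding assumption. The *minimax error* $\varepsilon^\star$ is the infimum, over all randomized algorithms, of the worst error over admissible problems and adversaries. Algorithms may know all the parameters and use any number of rounds.

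**The classical error floor.** Let $\mathsf{BP}:=1/(2+B^2)$, so that $f/n<\mathsf{BP}$ exactly when $qB^2<1$. Define

$$
\varepsilon_o:=\frac14\cdot\frac{qG^2}{1-qB^2}\ \text{ if } qB^2<1,\qquad \varepsilon_o:=\infty\ \text{ otherwise}.
$$

With unrestricted initialization, no error below $\varepsilon_o$ can be guaranteed (Allouah et al., 2023b; 2025).

An aggregation $\mathbf F$ is *$(f,\kappa)$-robust* if $\|\mathbf F(x_1,\dots,x_n)-\bar x_S\|^2\le\frac\kappa{|S|}\sum_{i\in S}\|x_i-\bar x_S\|^2$ for all inputs and all $S$ of size $n-f$ (Allouah et al., 2023a). If $\kappa B^2<1$, Robust-DGD with such an aggregation has asymptotic error at most $\kappa G^2/(1-\kappa B^2)$ (Allouah et al., 2023b, Theorem 2).

**Aggregations.** Nearest neighbor mixing (NNM) replaces each input by the mean of its $n-f$ nearest inputs (Allouah et al., 2023a). We consider the family

$$
\mathcal F:=\{\mathbf{Avg}\}\ \cup\ \big(\{\mathbf{CWTM},\mathbf{CWMed},\mathbf{GM},\mathbf{MK}\}\circ\mathbf{NNM}\big).
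$$

Here Avg is the plain average. The coordinate-wise trimmed mean CWTM and median CWMed discard the $b$ largest and $b$ smallest values of each coordinate and average the rest, with $b=f$ and $b=\lfloor(n-1)/2\rfloor$ respectively. Of the geometric median GM and Multi-Krum MK, we use only that their output lies in the convex hull of their inputs.

**Robust-DGD with ARC.** Let $k:=\lfloor2f(n-f)/n\rfloor$. Given $x_1,\dots,x_n$, ARC takes $C$ to be the $(k+1)$-th largest norm and rescales every longer vector to norm $C$. In round $t=1,\dots,T$, each honest worker sends $\nabla\mathcal L_i(\theta_t)$. The server applies $\mathbf F\circ\mathbf{ARC}$ to the $n$ messages, calls the result $R_t$, and sets

$$
\theta_{t+1}=\theta_t-\gamma R_t .
$$

It outputs $\hat\theta$ drawn uniformly from $\theta_1,\dots,\theta_T$. The following is the result that we improve.

**Theorem 2.2** (Theorem 5.2 of Allouah et al., 2025). *Let $B>0$, and let $\mathbf F\in\mathcal F\setminus\{\mathbf{Avg}\}$ have robustness coefficient $\kappa$. Take $T\ge L\Delta/(\kappa G^2)$ and $\gamma=\Delta/(\kappa G^2T)$. For $\xi_o,\upsilon\in(0,1)$, set*

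$$
\rho:=\zeta\exp\Big(\frac{(2+B^2)L\Delta}{(1-\xi_o)G^2}\Big),\qquad \Psi:=640\Big(1+\frac1{B^2}\Big)^2\Big(1+\frac{B^2\rho^2}{G^2}\Big).
$$

*If $f/n=(1-\xi)\mathsf{BP}$ with $0<\xi\le\min\{\upsilon/\Psi,\xi_o\}$, then Robust-DGD with ARC has error at most $\upsilon\varepsilon_o$.*

These hypotheses force $\xi\le1/640$, so the guaranteed value satisfies

$$
\upsilon\varepsilon_o\ \ge\ \xi\Psi\varepsilon_o=160(1-\xi)\frac{(1+B^2)^2}{B^4(2+B^2)}\big(G^2+B^2\rho^2\big)\ \ge\ 159\rho^2\ \ge\ 159\zeta^2. \tag{2}
$$

The initial model already has error at most $\zeta^2$. Theorem 2.2 therefore does not show that training makes progress.

## 3 A Sharper Robustness Property of ARC

The analysis behind Theorem 2.2 uses ARC to bound the norm of the aggregate. We use it to bound the *error* of the aggregate. After clipping, all inputs lie in one ball, including the adversarial ones, and this limits the influence of any $f$ of them.

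**Lemma 3.1.** *Let $\mathbf F\in\mathcal F$ and $|S|=n-f$. If $\|y_i\|\le C$ for all $i\in[n]$, then $\|\mathbf F(y_1,\dots,y_n)-\bar y_S\|\le3pC$.*

Accounting for the threshold that ARC selects and for the clipping bias gives the following.

**Theorem 3.2.** *Let $\mathbf F\in\mathcal F$, $x_1,\dots,x_n\in\mathbb R^d$ and $|S|=n-f$. Suppose $\|x_i\|\le M+a_i$ for all $i\in S$, where $M,a_i\ge0$. Then*

$$
\|\mathbf F\circ\mathbf{ARC}(x_1,\dots,x_n)-\bar x_S\|\ \le\ 3pM+6\sqrt q\,\Big(\frac1{|S|}\sum_{i\in S}a_i^2\Big)^{1/2}.
$$

Both results are proved in Appendix A. The important feature is the coefficient $3p$ on the uniform part $M$. From $(f,\kappa)$-robustness one would get $\sqrt\kappa$, which is at least $\sqrt q$ (Allouah et al., 2023a). When the model moves, smoothness bounds the growth of all honest gradients by the same amount, so this growth is charged to $M$.

## 4 Improved Guarantee of Robust-DGD with ARC

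Define $\Gamma\ge0$ by

$$
\Gamma^2:=9\min\Big\{p^2\zeta^2,\ \ 8qG^2+16\,p\sqrt{q(1+B^2)}\,L\Delta\Big\}.
$$

The proofs for this section are in Appendix B.

### 4.1 Convergence for every adversarial minority

**Theorem 4.1.** *Let $1\le f<n/2$, $\mathbf F\in\mathcal F$, $T\ge\frac1{3p}$ and $\gamma=\frac1{6pLT}$. On every admissible problem and against every adversary, Robust-DGD with ARC satisfies*

$$
\frac1T\sum_{t=1}^T\|\nabla\mathcal L_{\mathcal H}(\theta_t)\|^2\ \le\ 12\,pL\Delta+2\Gamma^2 .
$$

*In particular, the error is at most $12pL\Delta+18p^2\zeta^2$ without any dissimilarity assumption.*

For example, let $G^2=L\Delta=\zeta^2=1$. By (2), whenever Theorem 2.2 applies, its bound is at least $159\,e^{2n/f}$. Theorem 4.1 gives $12p+18p^2=\mathcal O(f/n)$.

**Why the exponential disappears.** The earlier proof bounds each step by the largest honest gradient, which may then grow geometrically. We bound the distance traveled through $\sum_t\|R_t\|^2$ instead. The descent inequality contains this sum with a negative sign. By Theorem 3.2, that term absorbs the whole aggregation error caused by the motion, as long as $\gamma T\le1/(6pL)$.

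**Why $\zeta$ can be dropped.** A bounded loss gap guarantees a nearly stationary point close to $\theta_1$. Dissimilarity bounds the honest gradients at that point in mean square, and smoothness transfers the bound to $\theta_1$ in the form that Theorem 3.2 requires. The algorithm never has to find this point.

### 4.2 Extension to stochastic gradients

In Robust-DSGD, honest worker $i$ computes a stochastic gradient $\hat g_t^{(i)}$ at $\theta_t$ and sends the momentum $m_t^{(i)}=\beta m_{t-1}^{(i)}+(1-\beta)\hat g_t^{(i)}$, where $m_0^{(i)}=0$. This is the variant used in the experiments of Allouah et al. (2025). We assume that, given the past, the noises $\hat g_t^{(i)}-\nabla\mathcal L_i(\theta_t)$ for $i\in\mathcal H$ are independent and centered, with expected squared norm at most $\sigma^2$.

**Theorem 4.2.** *Let $1\le f<n/2$, $\mathbf F\in\mathcal F$, $T\ge\frac1{3p}$, $\gamma=\frac1{12pLT}$ and $\beta=1-\frac1{3pT}$. On every admissible problem, Robust-DSGD with ARC satisfies*

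$$
\mathbb E\|\nabla\mathcal L_{\mathcal H}(\hat\theta)\|^2\ \le\ 60\,pL\Delta+6\Gamma^2+98\,\frac{n-f}{n-2f}\cdot\frac{\sigma^2}T .
$$

## 5 Optimality of the Improved Guarantee

The proofs for this section are in Appendix C.

### 5.1 Characterization of the minimax error

**Theorem 5.1.** *For every $d\ge1$, every $1\le f<n/2$, and all $L,\Delta,\zeta,G,B$, the quantity $\Phi$ in (1) satisfies*

$$
\frac1{16}\min\{\varepsilon_o,\Phi\}\ \le\ \varepsilon^\star\ \le\ \min\big\{\zeta^2,\ 2L\Delta,\ 12pL\Delta+2\Gamma^2\big\}\ \le\ 300\,\Phi .
$$

*The upper bound is attained by running the algorithm of Theorem 4.1 if the third term is the smallest, and by returning $\theta_1$ otherwise.*

Thus $\varepsilon^\star=\Theta(\Phi)$ whenever $\Phi\le\varepsilon_o$. This includes all $f/n\in[\mathsf{BP},1/2)$, where $\varepsilon_o=\infty$.

**Influence of model initialization.** With no dissimilarity assumption,

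$$
\varepsilon^\star=\Theta\big(\min\{\zeta^2,\ L\Delta,\ pL\Delta+p^2\zeta^2\}\big).
$$

In the worst case, training improves on the initial model by a large factor exactly when $pL\Delta\ll\zeta^2\ll L\Delta/p^2$ and $p\ll1$.

**Influence of data heterogeneity.** With no bound on the initial gradients and $f/n\ge\mathsf{BP}$,

$$
\varepsilon^\star=\Theta\big(\min\{L\Delta,\ pG^2+(1+\sqrt p\,B)\,pL\Delta\}\big).
$$

For a bounded loss gap, the error therefore degrades gradually past the breakdown point, at most linearly in $B$.

**Scope of Theorem 5.1.** If $\varepsilon_o<\Phi$, the theorem shows that initialization cannot lower the classical floor by more than a factor of 16. Attaining $\varepsilon_o$ is then the classical problem, and we give no new upper bound for it. The guarantee recalled in Section 2 attains it up to a constant when $\kappa=\mathcal O(q)$ and $\kappa B^2\le1/2$.

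### 5.2 The best possible improvement factor

We now restate our results in the form of Theorem 2.2.

**Corollary 5.2.** *Let $0<G<\infty$, and let $f/n=(1-\xi)\mathsf{BP}$ with $\xi\in(0,1)$. Define $\Psi^\star:=\Phi/(pG^2)$. Then $\Psi^\star\le1+2L\Delta/G^2$, even if $\zeta=\infty$. Moreover, for $\upsilon\in(0,1)$:*

1. *If $\xi\le\upsilon/(2400\Psi^\star)$, the algorithm of Theorem 5.1 has error at most $\upsilon\varepsilon_o$.*
2. *If $\upsilon<1/16$ and some algorithm guarantees error at most $\upsilon\varepsilon_o$, then $\xi\le4\upsilon/\Psi^\star$.*
3. *If $B>0$, the algorithm of Theorem 4.1, which knows none of $\Delta,\zeta,G,B$, has error at most $2400\,\xi\,(1+B^{-2})(1+L\Delta/G^2)\,\varepsilon_o$.*

## 6 Related Work

The closest work is Allouah et al. (2025). ARC is theirs, as is the idea of fixing $\gamma T$ and tracking the honest gradients from the initial model. Their appendix also gives a finite bound beyond the breakdown point, equal to $\Psi G^2/8$ and hence exponential in $L\Delta/G^2$. They prove no lower bound that depends on the initialization.

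Islamov et al. (2026) also constrain heterogeneity only at the initial model. They analyze a private method that combines clipping, error feedback and double momentum. The non-vanishing part of their main bound is of order at least $\sqrt{f/n}\,(L\Delta+\zeta\sqrt{L\Delta})$. In comparison,

$$
\Phi\le pL\Delta+\min\{L\Delta,p^2\zeta^2\}\le p\big(L\Delta+\zeta\sqrt{L\Delta}\big),
$$

which is smaller by a factor of order $\sqrt{f/n}$. Their result provides differential privacy and holds with high probability under gradient noise. We address neither.

Recent analyses under general dissimilarity retain a condition of the type $\kappa B^2<1$ (Ruan et al., 2026; Malinovsky et al., 2026). The lower bounds of Ruan et al. concern the long-run behavior of robust SGD with a worst-case aggregation. Ours hold for every algorithm and account for the initialization. Toso et al. (2026) avoid the condition on $\kappa$ in regression models by using large batches of fresh samples. We assume no statistical model. Like Allouah et al. (2025), we do require each honest loss to be smooth, and not only their average.

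Several ingredients of our proofs have precedents. Splitting the error of a clipped mean into clipping bias and adversarial influence follows Karimireddy et al. (2021). Aggregation errors of order $f/n$ times the honest diameter appear in Farhadkhani et al. (2022). Our treatment of momentum adapts both papers. Peng et al. (2024) obtain a learning error quadratic in $f/n$ for the plain mean, under label poisoning with bounded disturbance. The nearby point with small gradient comes from Ekeland's (1974) variational argument. Lower bounds from two indistinguishable honest sets are standard (Karimireddy et al., 2022; Allouah et al., 2023b), and Lemma C.3 is the usual quadratic instance. To our knowledge, the instances in Lemmas C.2 and C.4 are new.

## 7 Conclusion & Discussion

We have determined, up to absolute constants, how far a good initialization can lower the error floor of robust federated learning. Robust-DGD with ARC attains this limit, except where returning the initial model already does. Its guarantee is polynomial in all parameters and holds for every adversarial minority.

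**Future direction.** Our upper bounds fix $\gamma T$ at order $1/(pL)$ and say nothing about longer runs. They show that ARC suffices for optimality, but do not show that clipping is necessary. Finally, the honest average loss is convex in all our hard instances, but two of them use non-convex local losses. We leave open the minimax error when every local loss is convex.

## A Proofs for Results in Section 3

### A.1 Proof of Lemma 3.1

Let $S'\subset[n]$ have size $n-f$. Then $|S'\setminus S|=|S\setminus S'|\le f$, so

$$
\|\bar y_{S'}-\bar y_S\|\le\frac{2fC}{n-f}=2pC. \tag{3}
$$

The average of all inputs is the mean of the vectors $\bar y_{S'}$ over all such $S'$. This proves the claim for Avg.

Each of the outputs $z_1,\dots,z_n$ of NNM has the form $\bar y_{S'}$. By (3), their convex hull lies within distance $2pC$ of $\bar y_S$. This proves the claim for GM and MK.

For the coordinate-wise rules, take reals $v_1\le\dots\le v_n$ and an integer $0\le b<n/2$. The mean of $v_{b+1},\dots,v_{n-b}$ lies between the mean of $v_1,\dots,v_{n-b}$ and the mean of $v_{b+1},\dots,v_n$. By Jensen's inequality, each of the last two means has square at most $\frac1{n-b}\sum_jv_j^2\le\frac2n\sum_jv_j^2$. The same bound therefore holds for the trimmed mean.

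Trimmed means commute with translations. Applying the bound to each coordinate of the vectors $z_j-\bar y_S$ and summing over coordinates gives

$$
\|\mathbf F(y_1,\dots,y_n)-\bar y_S\|^2\le\frac2n\sum_{j=1}^n\|z_j-\bar y_S\|^2\le8p^2C^2\le(3pC)^2.\qquad\blacksquare
$$

### A.2 Proof of Theorem 3.2

Let $C$ be the ARC threshold, $y_1,\dots,y_n$ the clipped vectors, and $A^2:=\frac1{n-f}\sum_{i\in S}a_i^2$. The set $S_c:=\{i\in S:\|x_i\|>C\}$ has at most $k\le2f$ elements. By the triangle and Cauchy–Schwarz inequalities,

$$
\|\bar x_S-\bar y_S\|\le\frac1{n-f}\sum_{i\in S_c}(M-C+a_i)\le2p(M-C)_++\sqrt{2p}\,A .
$$

We add the bound of Lemma 3.1 and use $3C+2(M-C)_+\le3M+3(C-M)_+$. This yields

$$
\|\mathbf F(y_1,\dots,y_n)-\bar x_S\|\le3pM+3p(C-M)_++\sqrt{2p}\,A. \tag{4}
$$

At least $k+1$ inputs have norm at least $C$. The number of these in $S$ is at least

$$
k+1-f>\frac{2f(n-f)}n-f=\frac{f(n-2f)}n,
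$$

and each of them has $a_i\ge(C-M)_+$. Hence $(n-f)A^2\ge\frac{f(n-2f)}n(C-M)_+^2$, which rearranges to

$$
p^2(C-M)_+^2\le\frac n{n-f}\,qA^2\le2qA^2 .
$$

Since $p\le q$, the right side of (4) is at most $3pM+4\sqrt{2q}\,A\le3pM+6\sqrt q\,A$. $\blacksquare$

## B Proofs for Results in Section 4

**Notation.** We may assume $\Gamma<\infty$. Let $g_t:=\nabla\mathcal L_{\mathcal H}(\theta_t)$ and $e_t:=R_t-g_t$. For a sequence $v_1,\dots,v_T$, write $\|v\|_T:=\big(\frac1T\sum_t\|v_t\|^2\big)^{1/2}$. This is a norm on sequences. A gradient step of size $1/L$ from $\theta_1$ lowers $\mathcal L_{\mathcal H}$ by at least $\|g_1\|^2/(2L)$, so

$$
\|g_1\|^2\le2L\Delta. \tag{5}
$$

### B.1 Two supporting lemmas

**Lemma B.1.** *There are numbers $M_0\ge0$ and $a_i\ge0$, for $i\in\mathcal H$, such that $\|\nabla\mathcal L_i(\theta_1)\|\le M_0+a_i$ and*

$$
3pM_0+6\sqrt q\,A\le\Gamma,\qquad\text{where }A^2:=\frac1{n-f}\sum_{i\in\mathcal H}a_i^2 .
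$$

*Proof.* If the first term attains the minimum that defines $\Gamma^2$, take $M_0=\zeta$ and $a_i=0$.

Otherwise, fix $\eta>0$. The function $\mathcal L_{\mathcal H}(\theta)+\eta\|\theta-\theta_1\|$ is continuous and coercive, so it has a minimizer $z$. Comparing its values at $z$ and $\theta_1$ gives $\|z-\theta_1\|\le\Delta/\eta$. Minimality also gives $\mathcal L_{\mathcal H}(\theta)\ge\mathcal L_{\mathcal H}(z)-\eta\|\theta-z\|$ for all $\theta$. Hence $\|\nabla\mathcal L_{\mathcal H}(z)\|\le\eta$.

Take $a_i=\|\nabla\mathcal L_i(z)\|$ and $M_0=L\Delta/\eta$. Smoothness gives $\|\nabla\mathcal L_i(\theta_1)\|\le M_0+a_i$. Dissimilarity at $z$ gives $A^2\le G^2+(1+B^2)\eta^2$. With $s:=\sqrt{q(1+B^2)}$, we obtain

$$
3pM_0+6\sqrt q\,A\le6\sqrt q\,G+\frac{3pL\Delta}\eta+6s\eta .
$$

For $\eta^2=pL\Delta/(2s)$, the right side equals $6\sqrt q\,G+\sqrt{72\,psL\Delta}$. Its square is at most $72qG^2+144\,psL\Delta=\Gamma^2$. $\blacksquare$

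**Lemma B.2.** *Let $0<\gamma\le1/(2L)$, and let $M_0,a_i$ be as in Lemma B.1. Every trajectory $\theta_{t+1}=\theta_t-\gamma R_t$ satisfies*

$$
\|g\|_T^2+\tfrac12\|R\|_T^2\le\frac{2\Delta}{\gamma T}+\|e\|_T^2, \tag{6}
$$

$$
\|\nabla\mathcal L_i(\theta_t)\|\le M_0+L\gamma T\|R\|_T+a_i\qquad\text{for all }i\in\mathcal H,\ t\le T. \tag{7}
$$

*Proof.* Smoothness and the identity $2\langle g_t,R_t\rangle=\|g_t\|^2+\|R_t\|^2-\|e_t\|^2$ give

$$
\mathcal L_{\mathcal H}(\theta_{t+1})\le\mathcal L_{\mathcal H}(\theta_t)-\frac\gamma2\Big(\|g_t\|^2+(1-\gamma L)\|R_t\|^2-\|e_t\|^2\Big).
$$

Summing over $t$ and using $1-\gamma L\ge1/2$ proves (6). By Cauchy–Schwarz, $\|\theta_t-\theta_1\|\le\gamma\sum_{s\le T}\|R_s\|\le\gamma T\|R\|_T$. Smoothness of $\mathcal L_i$ then gives (7). $\blacksquare$

### B.2 Proof of Theorem 4.1

We have $\gamma L=1/(6pT)\le1/2$, so Lemma B.2 applies. By (7), we may use Theorem 3.2 in every round with $S=\mathcal H$ and $M=M_0+L\gamma T\|R\|_T$. Together with Lemma B.1, this gives

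$$
\|e_t\|\le\Gamma+3pL\gamma T\|R\|_T=\Gamma+\tfrac12\|R\|_T\qquad\text{for all }t\le T.
$$

Hence $\|e\|_T^2\le2\Gamma^2+\frac12\|R\|_T^2$. When we substitute this into (6), the terms in $\|R\|_T^2$ cancel, leaving

$$
\|g\|_T^2\le\frac{2\Delta}{\gamma T}+2\Gamma^2=12pL\Delta+2\Gamma^2.\qquad\blacksquare
$$

### B.3 Proof of Theorem 4.2

Let $\alpha:=1-\beta=1/(3pT)$. Then $\alpha=4\gamma L\le1$, so Lemma B.2 applies. Write $m_t^{(i)}=u_t^{(i)}+\nu_t^{(i)}$, where

$$
u_t^{(i)}:=\alpha\sum_{s\le t}\beta^{t-s}\nabla\mathcal L_i(\theta_s),\qquad \nu_t^{(i)}:=\alpha\sum_{s\le t}\beta^{t-s}\big(\hat g_s^{(i)}-\nabla\mathcal L_i(\theta_s)\big).
$$

Bars denote averages over $\mathcal H$. Set $N_t^2:=\frac1{n-f}\sum_{i\in\mathcal H}\|\nu_t^{(i)}\|^2$ and $\delta_t:=\bar u_t-g_t$. Then $e_t=(R_t-\bar m_t)+\delta_t+\bar\nu_t$. The bounds on the first two terms below hold for every realization.

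**Aggregation error.** The weights in $u_t^{(i)}$ are nonnegative and sum to at most one. So $\|u_t^{(i)}\|$ is at most the right side of (7). We apply Theorem 3.2 with $a_i+\|\nu_t^{(i)}\|$ in place of $a_i$. Minkowski's inequality, Lemma B.1 and $3pL\gamma T=1/4$ give

$$
\|R_t-\bar m_t\|\le\Gamma+\tfrac14\|R\|_T+6\sqrt q\,N_t .
$$

**Momentum bias.** We have $\delta_1=-\beta g_1$, and $\delta_t=\beta(\delta_{t-1}+g_{t-1}-g_t)$ for $t\ge2$. By smoothness,

$$
\|\delta_t\|\le\beta^t\|g_1\|+\gamma L\sum_{s<t}\beta^{t-s}\|R_s\|.
$$

Both $\sum_{t\ge1}\beta^{2t}$ and $\sum_{t\ge1}\beta^t$ are at most $1/\alpha$. Young's convolution inequality and (5) give

$$
\|\delta\|_T\le\frac{\|g_1\|}{\sqrt{\alpha T}}+\frac{\gamma L}\alpha\|R\|_T\le\sqrt{6pL\Delta}+\tfrac14\|R\|_T .
$$

**Noise.** The noises are uncorrelated across rounds and workers, and $\alpha^2/(1-\beta^2)\le\alpha$. Therefore

$$
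\mathbb EN_t^2\le\alpha\sigma^2,\qquad \mathbb E\|\bar\nu_t\|^2\le\frac{\alpha\sigma^2}{n-f}\le q\alpha\sigma^2 .
$$

By Minkowski's inequality, $W:=6\sqrt q\,\|N\|_T+\|\bar\nu\|_T$ satisfies $\mathbb EW^2\le49q\alpha\sigma^2$.

**Conclusion.** Combining the three parts gives $\|e\|_T\le\frac12\|R\|_T+\Gamma+\sqrt{6pL\Delta}+W$. Hence

$$
\|e\|_T^2\le\tfrac12\|R\|_T^2+6\big(\Gamma^2+6pL\Delta+W^2\big).
$$

Since $2\Delta/(\gamma T)=24pL\Delta$, inequality (6) yields $\|g\|_T^2\le60pL\Delta+6\Gamma^2+6W^2$. We take expectations and use $6\cdot49\,q\alpha=98\,q/(pT)$, where $q/p=(n-f)/(n-2f)$. $\blacksquare$

## C Proofs for Results in Section 5

### C.1 Upper bound in Theorem 5.1

Returning $\theta_1$ gives error at most $\min\{\zeta^2,2L\Delta\}$, by the triangle inequality and (5). With Theorem 4.1, this proves the middle inequality.

For the last inequality, let $\Lambda$ be the third term in (1). It suffices to show that $2L\Delta$ or $12pL\Delta+2\Gamma^2$ is at most $300\Lambda$.

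If $p>1/16$, then $2L\Delta\le32pL\Delta\le32\Lambda$.

If $p\le1/16$, then $q\le16p/15\le1/15$. Hence $144q\le154p$ and $288\sqrt{q(1+B^2)}\le75+298\sqrt p\,B$. It follows that

$$
12pL\Delta+2\Gamma^2\le87pL\Delta+\min\big\{18p^2\zeta^2,\ 154pG^2+298p^{3/2}BL\Delta\big\}\le300\Lambda.\qquad\blacksquare
$$

### C.2 Lower bound in Theorem 5.1

It suffices to treat $d=1$ and $\theta_1=0$. In general, we let the losses depend only on the first coordinate of $\theta-\theta_1$.

**Lemma C.1.** *Let $h_0,\mu_1,\mu_2:\mathbb R\to\mathbb R$. For $j=1,2$, set $w_j:=\mu_j-h_0$ and $h_j:=h_0+w_j/p$. Suppose that:*

- *(i) $h_0,h_1,h_2$ are $L$-Lipschitz and have absolute value at most $\zeta$ at $0$;*
- *(ii) $w_j^2\le qG^2+qB^2\mu_j^2$ everywhere, for $j=1,2$;*
- *(iii) $\int_0^\theta\mu_j\ge-\Delta$ for all $\theta\in\mathbb R$ and $j=1,2$.*

*Then $\varepsilon^\star\ge\frac12\inf_\theta\big(\mu_1(\theta)^2+\mu_2(\theta)^2\big)$.*

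*Proof.* Split the workers into groups $I_0,I_1,I_2$ of sizes $n-2f$, $f$ and $f$. Give each worker in $I_j$ the loss $\theta\mapsto\int_0^\theta h_j$, and let all workers follow the algorithm.

For $j=1,2$, this execution is consistent with the honest set $\mathcal H_j=I_0\cup I_j$. The honest mean gradient is then $(1-p)h_0+ph_j=\mu_j$. The variance of the honest gradients is $p(1-p)(h_j-h_0)^2=w_j^2/q$. By (i)–(iii), both problems are admissible.

The output $\hat\theta$ has the same law in both problems. So one of the two errors is at least $\frac12\mathbb E[\mu_1(\hat\theta)^2+\mu_2(\hat\theta)^2]$. $\blacksquare$

We apply this lemma to three instances. Throughout, $\phi(x):=\min\{1,x_+\}$.

In the first instance, all workers agree at the initial model, and the two possible honest losses separate further along the descent direction.

**Lemma C.2.** $\varepsilon^\star\ge\frac17\min\{\varepsilon_o,\ \zeta^2,\ pL\Delta\}$.

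*Proof.* Let $u\ge0$ satisfy $u^2=\min\{4\varepsilon_o,\zeta^2,\frac27pL\Delta\}$. We may assume $u>0$. Set $r:=u/(pL)$ and

$$
h_0(\theta)=-u+u\,\phi\Big(\frac\theta r\Big),\qquad \mu_1(\theta)=-u+2u\,\phi\Big(\frac{\theta-r}{2r}\Big),\qquad \mu_2(\theta)=-u+u\,\phi\Big(\frac{\theta-3r}r\Big).
$$

(i) The function $h_0$ has slope $pL$ on $[0,r]$ and slope $0$ elsewhere. Each $\mu_j$ is constant on $(-\infty,r]$ and has slope $0$ or $pL$ afterwards. So $h_j=(\mu_j-(1-p)h_0)/p$ has slopes in $\{-(1-p)L,0,L\}$. Each of $h_0,h_1,h_2$ equals $-u$ at $0$, and $u\le\zeta$.

(ii) For $\theta\le r$, we have $|w_j|\le u=|\mu_j|$. For $\theta\ge r$, we have $w_j=\mu_j$. Thus $|w_j|\le|\mu_j|\le u$ everywhere, which suffices if $qB^2\ge1$. If $qB^2<1$, then $u^2\le4\varepsilon_o$ gives

$$
w_j^2-qB^2\mu_j^2\le(1-qB^2)u^2\le qG^2 .
$$

(iii) The minima of $\int_0^\theta\mu_1$ and $\int_0^\theta\mu_2$ are $-\frac32ur$ and $-\frac72ur$. We have $\frac72ur=\frac{7u^2}{2pL}\le\Delta$.

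Finally, $\mu_2=-u$ on $(-\infty,3r]$ and $\mu_1=u$ on $[3r,\infty)$. Lemma C.1 gives $\varepsilon^\star\ge u^2/2$. $\blacksquare$

The second instance consists of shifted quadratics.

**Lemma C.3.** $\varepsilon^\star\ge\min\{L\Delta,\ p^2\zeta^2,\ pG^2\}$.

*Proof.* Let $u^2$ be this minimum, with $u\ge0$. Take $h_0(\theta)=L\theta$, $\mu_1(\theta)=L\theta+u$ and $\mu_2(\theta)=L\theta-u$. Then $h_j(\theta)=L\theta\pm u/p$ for $j=1,2$, which gives (i). Next, $w_j^2=u^2\le qG^2$ gives (ii). Also $\int_0^\theta\mu_j\ge-u^2/(2L)\ge-\Delta$ gives (iii). Since $\mu_1^2+\mu_2^2\ge2u^2$, Lemma C.1 proves the claim. $\blacksquare$

The third instance also keeps the two possible honest gradients at a fixed distance, but it is admissible even for $G=0$. It uses a long stretch on which one of them is small.

**Lemma C.4.** *If $qB^2\ge1$, then $\varepsilon^\star\ge\frac18\min\{L\Delta,\ p^2\zeta^2,\ p^{3/2}BL\Delta\}$.*

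*Proof.* Let $b:=\sqrt q\,B\ge1$. Let $u>0$ satisfy $u^2=\min\{\frac12L\Delta,\ p^2\zeta^2,\ \frac12pbL\Delta\}$, and set $r:=2u/(pL)$. Define

$$
w_1(\theta)=u\,\phi(\theta/r),\qquad w_2=w_1-u,
$$

$$
\mu_2(\theta)=\min\Big\{\frac{w_2(\theta)}b,\ -u+\frac L2\theta_+\Big\},\qquad \mu_1=\mu_2+u .
$$

Set $h_0:=\mu_2-w_2=\mu_1-w_1$, so that the notation agrees with Lemma C.1.

We have $w_2\le0$, $b\ge1$ and $w_2(\theta)\le-u+\frac{pL}2\theta_+$. Therefore

$$
w_2\le\mu_2\le w_2/b\le0,\qquad\text{and hence}\qquad0\le w_1\le\mu_1. \tag{8}
$$

(i) All these functions are continuous and piecewise linear. The slopes of $\mu_j$ lie in $[0,L/2]$, and those of $w_j$ lie in $[0,pL/2]$. So $h_0$ and $h_j=\mu_j+(1/p-1)w_j$ are $L$-Lipschitz. At $0$, we have $h_0=h_1=0$ and $|h_2|=u/p\le\zeta$.

(ii) By (8), $|w_j|\le b|\mu_j|$ for $j=1,2$. That is, $w_j^2\le qB^2\mu_j^2$.

(iii) The function $\mu_1$ vanishes on $(-\infty,0]$ and is nonnegative, so $\int_0^\theta\mu_1\ge0$ for all $\theta$. The function $\mu_2$ is nonpositive, so $\int_0^\theta\mu_2\ge0$ for $\theta\le0$. For $\theta>0$, we use

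$$
\int_0^\infty|\mu_2|\le\frac1b\int_0^\infty|w_2|+\int_0^\infty\Big(u-\frac{L\theta}2\Big)_+d\theta=\frac{u^2}{pbL}+\frac{u^2}L\le\Delta .
$$

Since $\mu_1-\mu_2=u$, we have $\mu_1^2+\mu_2^2\ge u^2/2$. Lemma C.1 gives $\varepsilon^\star\ge u^2/4$. The claim follows from $b\ge\sqrt p\,B$. $\blacksquare$

**Combining the instances.** Let $K:=\min\{\varepsilon_o,\zeta^2,L\Delta\}$. For nonnegative numbers, $\min\{c,x+y\}\le\min\{c,x\}+\min\{c,y\}$. Applying this twice gives

$$
\min\{\varepsilon_o,\Phi\}\le\min\{K,pL\Delta\}+\min\{K,p^2\zeta^2,pG^2\}+\min\{K,p^2\zeta^2,p^{3/2}BL\Delta\}.
$$

The first term is at most $7\varepsilon^\star$ by Lemma C.2. The second is at most $\varepsilon^\star$ by Lemma C.3. If $qB^2\ge1$, the third is at most $8\varepsilon^\star$ by Lemma C.4. If $qB^2<1$, then $\sqrt p\,B<1$, so the third term is at most the first. In both cases, $\min\{\varepsilon_o,\Phi\}\le16\varepsilon^\star$. $\blacksquare$

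### C.3 Proof of Corollary 5.2

Here $pB^2\le qB^2<1$. So $\Phi\le pG^2+2pL\Delta$, which is the stated bound on $\Psi^\star$. Also, $\varepsilon_o=\frac{fG^2}{4n\xi}$ and $p/2\le f/n\le p$. Hence

$$
4\xi\varepsilon_o\le pG^2\le8\xi\varepsilon_o. \tag{9}
$$

*Part 1.* By Theorem 5.1 and (9), the error is at most $300\,pG^2\Psi^\star\le2400\,\xi\Psi^\star\varepsilon_o\le\upsilon\varepsilon_o$.

*Part 2.* Theorem 5.1 gives $\min\{\varepsilon_o,\Phi\}\le16\upsilon\varepsilon_o<\varepsilon_o$. Thus $\Phi\le16\upsilon\varepsilon_o$. By (9), $\Phi\ge4\xi\Psi^\star\varepsilon_o$. Hence $\xi\le4\upsilon/\Psi^\star$.

*Part 3.* From $q<B^{-2}$, we get $q=p(1+q)\le p(1+B^{-2})$ and $\sqrt{q(1+B^2)}\le1+B^{-2}$. Theorem 4.1 therefore bounds the error by

$$
12pL\Delta+144qG^2+288\,p\sqrt{q(1+B^2)}\,L\Delta\ \le\ 300\,(1+B^{-2})\,pG^2\Big(1+\frac{L\Delta}{G^2}\Big).
$$

The upper bound in (9) completes the proof. $\blacksquare$
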